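\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Fact}{Fact}

\newcommand{\dnni}{d_{\rm nni}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}

\title{Limits of Fast Parallel Approximation\\ for Nearest Neighbor Interchange Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gast and Hauptmann gave a CRCW-PRAM algorithm that constructs an $O(\log n)$-approximate sequence of nearest neighbor interchanges (nni) between two weighted phylogenies in $O(\log n)$ time. We study how far the time and the ratio can be reduced with polynomially many processors and words of logarithmic length. The trees are given with their preorder numbering, and an operation is written as the path of four nodes on which it acts.

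For weighted trees the optimal deterministic time for ratio $O(\log n)$ is $\Theta(\log n/\log\log n)$. The lower bound holds even for ratio $n^{1-\varepsilon}$, distinct internal weights and no good edge-pairs. For unweighted trees, ratio $O(\log n)$ is achievable in constant time if the output array may contain empty cells. This ratio is optimal, up to a constant factor, for all randomized algorithms with running time $o(\log n/\log\log n)$, even if they only estimate the distance. The lower bounds use no unproved assumptions.
\end{abstract}

\section{Introduction}

Different reconstruction methods often return different phylogenies for the same $n$ taxa. One of the oldest ways to compare two such trees is the \emph{nearest neighbor interchange distance} \cite{Rob71}. An \emph{nni-operation} exchanges two subtrees that hang at opposite ends of an internal edge, and it costs the weight of that edge. The distance is the least total cost of turning one tree into the other.

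Since the exact distance is NP-hard to compute, one looks for approximations, and for large trees one would like to find them in parallel. This paper concerns the limits of that approach. How fast can a cheap sequence of operations be found, and how cheap can it be if it is found very fast?

\subsection{Previous Results}

Li, Tromp and Zhang \cite{LTZ96} showed that the largest distance between unweighted trees is $\Theta(n\log n)$, using the encoding method of Sleator, Tarjan and Thurston \cite{STT92}. They also gave a logarithmic approximation. DasGupta et al.\ \cite{DHJ00} proved NP-hardness and obtained the ratio $4(1+\log n)$ for weighted trees. Their algorithm first cuts both trees at the \emph{good edge-pairs}, which are the edges on which the trees already agree. Hon et al.\ \cite{HKL04} reduced the time for finding these pairs to $O(n\log n)$.

Gast and Hauptmann \cite{GH12} parallelized this approach on the CRCW-PRAM. They state the ratio $O(\log n)$ in time $O(\log n)$, with $O(n)$ processors if there are no good edge-pairs and $O(n\log n)$ processors otherwise, and they ask for better ratios. With $O(n)$ processors this time is needed just to write down $\Omega(n\log n)$ operations. For more processors we know of no faster published algorithm, and of no published lower bound on the time or the ratio. The classical barrier in this model is the $\Omega(\log n/\log\log n)$ bound for parity of Beame and H{\aa}stad \cite{BH89}.

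\subsection{Our Work}

We allow polynomially many processors and assume that the trees come with their preorder numbering. This is the information that the Euler-tour technique provides. Supplying it makes the lower bounds stronger, and the algorithms need it. Section~\ref{sec:model} specifies the model and the output format. We prove three results.

\begin{enumerate}
\item An $O(\log n)$-approximate sequence can be constructed deterministically in time $O(1)$ for unweighted trees, as an array with empty cells, and in time $O(\log n/\log\log n)$ for weighted trees (Theorem~\ref{thm:upper}).
\item The second bound is optimal. On weighted trees, a deterministic algorithm that constructs a sequence in time $t$ has ratio at least $n/(\log n)^{O(t)}$ (Theorem~\ref{thm:time}). In the hard instances the shapes and leaf labels are fixed, the internal weights are distinct, and there are no good edge-pairs. All of the difficulty lies in moving the weights to their places.
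\item The ratio $O(\log n)$ is optimal for every running time in $o(\log n/\log\log n)$. This holds for unweighted trees, for randomized algorithms, and for merely estimating the distance (Theorem~\ref{thm:ratio}).
\end{enumerate}

The second result rests on a statement about circuits that may be useful elsewhere. The sign of a permutation of $N$ elements is the parity of its inversions, so it is the parity of $\binom N2$ very simple bits. We show that it is not the parity of polynomially many $\mathsf{AC}^0$-computable bits of which at most $N^{2-\varepsilon}$ are non-zero on each input. A short nni-sequence would provide such bits.

For the third result we construct pairs of trees at distance $O(n)$ that shallow circuits cannot distinguish from pairs at distance $\Omega(n\log n)$. The same construction shows that any algorithm that leaves the good edges untouched has ratio $\Omega(\log n)$, whatever its running time.

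Section~\ref{sec:prelim} fixes notation and lists the known results that we use. Section~\ref{sec:upper} contains the algorithms. Sections~\ref{sec:time} and~\ref{sec:ratio} contain the lower bounds on the time and on the ratio.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. A \emph{phylogeny} is a tree whose leaves are labeled bijectively by the taxa $0,\dots,n-1$, whose internal nodes have degree $3$, and whose edges have positive weights. It is \emph{unweighted} if all weights are $1$.

\begin{Def}
Let $(a,u,v,b)$ be a path of four nodes. The \emph{nni-operation} on this path replaces the edge $au$ by an edge $av$ of the same weight, and the edge $vb$ by an edge $ub$ of the same weight. Its cost is the weight of the \emph{operating edge} $uv$. The distance $\dnni(T_1,T_2)$ is the minimum cost of a sequence of operations that turns $T_1$ into a tree isomorphic to $T_2$, including taxa and weights.
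\end{Def}

We only consider inputs at finite distance. Thus corresponding leaf edges have equal weights, and the multisets of internal weights agree.

Both trees are rooted at the leaf $0$. Its neighbor is the \emph{top node}, and the other $n-3$ internal nodes are \emph{inner nodes}. The \emph{weight} of a node is that of its parent edge, and its \emph{cluster} is the set of taxa below it.

\subsection{The Model of Computation}\label{sec:model}

We consider CRCW-PRAMs with $P\ge n$ processors. Each processor has a constant number of registers, and words and addresses have $O(\log P)$ bits. Weights are integers that fit into a word. For every node the input lists its parent, its weight, its taxon if it is a leaf, its preorder number and its number of descendants. Ancestor queries therefore take constant time.

A sequence is output as an array. Each cell is empty or holds a path $(a,u,v,b)$, written with the node names of $T_1$, and the non-empty cells are executed from left to right. The \emph{length} of the sequence is the number of non-empty cells. Allowing empty cells only strengthens the lower bounds.

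With polynomially many processors, conjunctions, disjunctions and minima of polynomially many values take $O(1)$ time. Counting the ones among polynomially many bits takes $O(\log n/\log\log n)$ time \cite{CV89}. \emph{Circuits} consist of negations and of AND and OR gates with unbounded fan-in. We use the following results.

\begin{Fact}[\cite{SV84}]\label{f:sim}
A PRAM as above with running time $t\le P$ is simulated by a circuit of depth $O(t)$ and size $P^{O(1)}$.
\end{Fact}

\begin{Fact}[\cite{LMN93}]\label{f:lmn}
If $F:\{0,1\}^k\to\{0,1\}$ has a circuit of depth $D$ and size $S$, then its Fourier coefficients satisfy $\sum_{|A|>h}\widehat F(A)^2\le 2S\cdot 2^{-h^{1/D}/20}$ for all $h$.
\end{Fact}

\begin{Fact}[\cite{Bra10,Tal17}, see {\cite[Corollary 14]{HS}}]\label{f:fool}
A circuit of depth $D$ and size $S$ cannot distinguish a $(\log S)^{O(D)}$-wise independent bit string from a uniform one with advantage more than $1/10$.
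\end{Fact}

\begin{Fact}[\cite{Vio12}, building on \cite{MV91,Hag91}]\label{f:sample}
There are circuits of constant depth and size $q^{O(1)}$ that map uniform bits to a list in $\{1,\dots,q\}^q$ whose distribution is within statistical distance $2^{-q}$ of a uniform permutation.
\end{Fact}

\begin{Fact}[\cite{STT92,LTZ96}]\label{f:ball}
At most $2^{O(n+L)}$ unweighted phylogenies lie within distance $L$ of a given one.
\end{Fact}

\subsection{Good Edge-Pairs and Components}

\begin{Def}
An inner node of one tree is \emph{good} if the other tree has an inner node with the same cluster, the same weight, and the same multiset of weights of inner nodes below it. Their parent edges then form a \emph{good edge-pair}. All other inner nodes are \emph{bad}. Let $W$ be the total weight of the bad nodes of $T_1$.
\end{Def}

An edge that is never an operating edge keeps the taxa and the edges on each of its sides. It therefore belongs to a good edge-pair. This gives the bound of \cite{DHJ00},
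\begin{equation}\label{eq:W}
 \dnni(T_1,T_2)\ge W .
\end{equation}

Cutting at the good nodes splits a tree into \emph{components}. A component has a \emph{head}, which is good or the top node. Below the head it has $m-2$ bad nodes and $m$ \emph{items}, for some $m\ge2$. The items are the leaves and the subtrees rooted at good nodes that are attached directly to the head or to these bad nodes. An item is named by its least taxon.

Corresponding components of $T_1$ and $T_2$ have the same items, regarded as clusters. They also have the same multiset of bad weights: subtract the weights at and below the items from the weights below the head. So it suffices to transform each component separately.

\section{Parallel Construction of nni-Sequences}\label{sec:upper}

The algorithms keep the outline of \cite{DHJ00,GH12}, which is to linearize and then to sort. To save time we describe every intermediate tree by a direct rule, so that all of them can be computed at once. Throughout this section the number of processors is polynomial.

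Fix a component with $m\ge3$ items. A \emph{configuration} assigns a set of items to each of its $m-2$ bad nodes. The sets must be distinct, pairwise nested or disjoint, and of sizes between $2$ and $m-1$. A configuration determines a binary tree below the head.

Suppose two configurations differ only at the node $v$. Let $u$ be the parent of $v$, let $a$ be its sibling, and let $b$ be the child of $v$ that is not contained in the new set. The operation $(a,u,v,b)$ leads from the first configuration to the second. It costs the weight of $v$, and every node keeps its weight. We say that $v$ is \emph{moved}.

A \emph{schedule} is an array of configurations, of polynomial length, in which consecutive entries differ in at most one node. Given the membership bits of all its sets, the operations are extracted in $O(1)$ time, because the parent of a node is the node with the minimal proper superset. We index the steps of a schedule by tuples of constantly many $O(\log n)$-bit numbers, in lexicographic order. At an index that belongs to no step the configuration is repeated. Hence no counting is needed to place a step in the array.

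\subsection{Linearizing Trees}

A \emph{comb} with order $x_1,\dots,x_m$ is a configuration whose sets are the prefixes of lengths $2,\dots,m-1$. For $i\ge3$ let $\varphi(x_i)$ be the node with the set $\{x_1,\dots,x_{i-1}\}$. We call $\varphi$ the \emph{pairing}. Let $\alpha$ and $\beta$ be the two items with the least names. A comb is \emph{standard} if its order starts with $\alpha,\beta$.

The first half of the next lemma is the familiar rotation of a tree into a comb \cite{CW82}.

\begin{Lem}\label{lem:lin}
A component can be turned into the comb that lists its items from left to right by moving each node at most once. It can be turned into a standard comb by moving each node at most three times. The schedules can be computed in $O(1)$ time.
\end{Lem}

\begin{proof}
Identify the items with $1,\dots,m$ from left to right, so that all sets are intervals. For the head and each bad node $v$, let $\mu(v)$ be the last item below the left child of $v$ in the original tree. The values $\mu(v)$ are distinct.

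Go through the nodes whose interval does not contain $1$ in preorder, and replace the set of $v$ by $[1,\mu(v)]$. A node that is still waiting lies in the left subtree of $v$ or entirely to the right of $\mu(v)$. So the sets remain nested or disjoint. A node whose original interval contains $1$ has the set $[1,\mu(u)]$, where its parent $u$ also contains $1$. So the sets remain distinct. At the end all sets are prefixes.

Next we slide $\alpha$ to the front. Go through the sets that do not contain $\alpha$ from the largest to the smallest, and in each of them replace the last item by $\alpha$. Then do the same with $\beta$. The resulting order is $\alpha,\beta$, followed by the other items in their old order.

In all three phases the steps are indexed by preorder numbers. The set of a node at a given index is found by comparisons and minima.
\end{proof}

\subsection{Sorting Items on Combs}

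We replace the merge sort of \cite{LTZ96,DHJ00} by a radix sort, whose intermediate orders are easy to describe.

\begin{Lem}\label{lem:pass}
Color the items with two colors, giving $\alpha$ and $\beta$ different colors. Two standard combs with the same pairing whose orders agree on each color class are joined by a schedule that moves each node twice.
\end{Lem}

\begin{proof}
Go through $x=x_3,\dots,x_m$. Replace the set of $\varphi(x)$ by the set of all items up to and including $x$ that have the color of $x$. At any time the new sets form two chains, one of each color. They are properly contained in all sets that are still unchanged. So we always have a configuration.

The last configuration consists of two sibling combs, one for each color. It depends only on $\varphi$ and on the orders within the color classes. Hence the second comb leads to the same configuration, and we run its steps backwards.
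\end{proof}

We call this schedule a \emph{pass}.

\begin{Lem}\label{lem:sort}
Let two standard combs have the same pairing, and let their orders be given by distinct $O(\log n)$-bit keys. They are joined by a schedule that moves each node $O(\log n)$ times and can be computed in $O(1)$ time.
\end{Lem}

\begin{proof}
Let $<_j$ put $\alpha,\beta$ first and order the other items by the last $j$ bits of their new keys, breaking ties by their old keys. Color these items by the $(j+1)$-th bit from the right of the new key. The orders $<_j$ and $<_{j+1}$ agree on each color class, so one pass joins them.

A step is indexed by $j$, by the half of the pass, and by the key of its item in the order being used (complemented in the backward half). Every membership bit is then decided by a constant number of comparisons.
\end{proof}

\subsection{Reassigning Weights}

Sorting does not change the pairing. In weighted trees we must change it as well.

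\begin{Lem}\label{lem:inv}
In a standard comb, let disjoint pairs of items other than $\alpha,\beta$ be given. The nodes $\varphi(x)$ and $\varphi(y)$ can be exchanged for all these pairs $\{x,y\}$, leaving the order unchanged, by a schedule that moves each node $O(\log n)$ times. It can be computed in $O(1)$ time.
\end{Lem}

\begin{proof}
Sort the comb so that the items of each pair are consecutive. For this, use as key the smaller name in the pair followed by the item's own name. Then treat the pairs one after another.

Let $x,y$ be a pair, let $z$ be the item before $x$, and let $A\neq\emptyset$ be the set of items before $z$. Writing unions as products, we let the sets of $\varphi(x)$ and $\varphi(y)$ run through
\[
(Az,\,Azx),\quad (zx,\,Azx),\quad (zx,\,zxy),\quad (xy,\,zxy),\quad (xy,\,Az),\quad (Azx,\,Az).
\]
These five moves are the usual walk around a pentagon. They exchange the two nodes and affect no other set. Finally sort back to the original order.
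\end{proof}

A cyclic shift is a product of two reflections, so every permutation is a product of two involutions (see e.g.\ \cite{MN}). To find these involutions one has to locate each element on its cycle, which is too slow for us. We therefore apply this only to short arcs and leave a light remainder for a more wasteful method.

\begin{Lem}\label{lem:repair}
Two standard combs with the same order, whose nodes have total weight $W'$, are joined by a schedule of cost $O(W'\log n)$. It can be computed in $O(\log n/\log\log n)$ time.
\end{Lem}

\begin{proof}
Let $\pi$ be the permutation of the items other than $\alpha,\beta$ such that the node paired with $x$ has to be passed to $\pi(x)$. Put $\ell=\lceil\log n\rceil^2$.

\emph{Short arcs.} We partition the cycles of $\pi$ into segments, starting with single items. In each of $\lceil\log \ell\rceil$ rounds, on every cycle that has more than one segment, we merge consecutive segments in groups of two or three. A round amounts to finding a maximal independent set on rings, which takes $O(\log^* n)$ time \cite{CV86}. Afterwards every segment has at most $3^{\lceil\log \ell\rceil}=(\log n)^{O(1)}$ items. On a cycle with several segments, each segment has at least $\ell$ items.

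On such a cycle, select in every segment an item whose node is lightest, and cut the cycle behind the selected items. This yields arcs of polylogarithmic length. A cycle with only one segment is regarded as one arc, and nothing is selected on it. Pointer jumping finds the position of each item in its arc in $O(\log\log n)$ time.

Shift the nodes cyclically by one place within every arc. This takes two applications of Lemma~\ref{lem:inv} and costs $O(W'\log n)$. Now only the nodes of the selected items are misplaced, and their total weight is at most $W'/\ell$. They are paired with the first items of their arcs. Let $R$ be the set of these first items. It remains to permute these nodes within $R$.

\emph{The remainder.} One pass brings $R$ directly behind $\alpha,\beta$. The nodes paired with $R$ then form a standard comb on $\{\alpha,\beta\}\cup R$. Applying Lemma~\ref{lem:inv} to this smaller comb costs only $O(W'\log n/\ell)$. So it suffices to write the remaining permutation as a product of $O(\log^2n)$ involutions and to compute all intermediate pairings. A last pass restores the order.

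Number the positions in $R$ from $0$ by counting, and let $h=\lceil\log|R|\rceil$. Let $A_j$ arrange the nodes by the last $j$ bits of their target positions, with ties broken by their present positions. Then $A_0$ is the present arrangement and $A_h$ is the target. To obtain $A_{j,i}$ from $A_j$, divide the positions into consecutive blocks of length $2^i$. In each block, stably put the nodes whose $(j+1)$-th bit is $0$ before those whose bit is $1$. Then $A_{j,0}=A_j$ and $A_{j,h}=A_{j+1}$.

In going from $A_{j,i}$ to $A_{j,i+1}$, the bit pattern $0^a1^b0^c1^d$ of each new block becomes $0^a0^c1^b1^d$. This is a cyclic shift of one interval per block, and hence a product of two involutions. We get $2h^2$ involutions in total. All the arrangements $A_j$, and then all the arrangements $A_{j,i}$ with their intervals, are computed simultaneously by a constant number of rounds of counting.
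\end{proof}

Algorithm~\ref{alg} puts the steps together.

\begin{algorithm}[htb]
\KwIn{Phylogenies $T_1,T_2$ with their preorder numbering.}
\KwOut{A sequence of nni-operations that transforms $T_1$ into $T_2$.}
Find the good nodes and the components\;
\ForEach{component with bad nodes \textbf{\textup{parallel}}}{
 For $i=1,2$, compute a schedule $\mathcal S_i$ from the component of $T_i$ to a standard comb sorted by item names (Lemmas \ref{lem:lin} and \ref{lem:sort})\;
 Identify the bad nodes of $T_2$ with bad nodes of $T_1$ of equal weight\;
 Compute a schedule $\mathcal S$ between the two sorted combs (Lemma \ref{lem:repair})\;
 Output the operations of $\mathcal S_1$, of $\mathcal S$, and of $\mathcal S_2$ reversed\;
}
\caption{\textsc{Approximate\_nni\_Sequence}\label{alg}}
\end{algorithm}

\begin{Thm}\label{thm:upper}
In the model of Section~\ref{sec:model}, with polynomially many processors, a sequence of cost $O(W\log n)\le O(\log n)\cdot\dnni(T_1,T_2)$ can be constructed deterministically
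\begin{enumerate}
\item[(a)] in time $O(1)$ for unweighted trees, as an array that may have empty cells;
\item[(b)] in time $O(\log n/\log\log n)$ for weighted trees, as an array without empty cells.
\end{enumerate}
\end{Thm}

\begin{proof}
Operations in one component affect neither the other components nor the names of heads and item roots. So the arrays of the components can be placed one after another. The cost bound follows from Lemmas~\ref{lem:lin}, \ref{lem:sort} and~\ref{lem:repair} and from \eqref{eq:W}.

In case (a) a node is good exactly if its cluster occurs in both trees, which is tested in $O(1)$ time. We identify those nodes of the two sorted combs that are paired with the same item. Then $\mathcal S$ is empty, and all other steps take $O(1)$ time.

In case (b) the multisets in the definition of good nodes are compared by counting. In each component we rank the bad nodes by weight, breaking ties by preorder, and identify nodes of equal rank. One more count removes the empty cells.
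\end{proof}

\section{A Lower Bound on the Running Time}\label{sec:time}

We now show that reassigning the weights cannot be done faster. First we prove a lower bound for representing the sign of a permutation. Then we extract such a representation from an nni-sequence.

\subsection{Signs as Sparse Parities}

We view $\rho\in S_N$ as an arrangement with the value $\rho(i)$ at position $i$. For disjoint transpositions $\tau,\tau'$ of positions, define the \emph{second difference}
\[
 \Delta f(\rho;\tau,\tau')=f(\rho)-f(\rho\tau)-f(\rho\tau')+f(\rho\tau\tau').
\]

\begin{Lem}\label{lem:four}
Let $f$ be an integer-valued function on the arrangements of four values $p_1,\dots,p_4$ on four positions. If all second differences of $f$ vanish, then the sum of $f$ over the six arrangements with $p_4$ at position $4$ is even.
\end{Lem}

\begin{proof}
For an ordering $a,b,c,d$ of the positions put
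\[
 \omega(a,b,c)=\sum_{\sigma\in S_3}\sgn(\sigma)\,
 f\big(a\mapsto p_{\sigma(1)},\ b\mapsto p_{\sigma(2)},\ c\mapsto p_{\sigma(3)},\ d\mapsto p_4\big).
\]
This expression is alternating in $a,b,c$. Group its terms into three differences, in each of which the contents of $a$ and $b$ are exchanged. By assumption, each difference keeps its value when the contents of $c$ and $d$ are exchanged. Hence $\omega(a,b,c)=\omega(a,b,d)$.

Since $\omega$ is invariant under cyclic shifts of its arguments, any one argument can be replaced by the unused position. Therefore
\[
 \omega(1,2,3)=\omega(4,2,3)=\omega(4,1,3)=\omega(2,1,3)=-\omega(1,2,3).
\]
So $\omega(1,2,3)=0$, and the sum without signs is even.
\end{proof}

\begin{Lem}\label{lem:sparse}
Let $f_1,\dots,f_M:S_N\to\{0,1\}$ be computed from the permutation matrix by circuits of depth $D$ and size at most $S$, where $S\ge\max\{M,N\}$ and $N\ge4$. Suppose that for every $\rho$ the sum $\sum_if_i(\rho)$ is at most $L$, and that it is odd exactly if $\rho$ is odd. Then
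\[
 L=\Omega\big(N^2/(100\log S)^{2D}\big).
\]
\end{Lem}

\begin{proof}
Put $Q(f)=\E\big[\Delta f(\rho;\tau,\tau')^2\big]$, where $\rho$ and the pair of disjoint transpositions are uniform and independent. We bound $\sum_iQ(f_i)$ from both sides.

Choose $\rho$ and four positions at random, and consider the $24$ rearrangements of $\rho$ on these positions. Among the six that keep the value at the fourth position, exactly three are odd. So some $f_i$ has an odd sum over these six. By Lemma~\ref{lem:four}, one of its $24\cdot3$ second differences on these rearrangements is a non-zero integer. Each of these $72$ differences is distributed as in the definition of $Q$. Thus
\begin{equation}\label{eq:low}
 \sum_iQ(f_i)\ge 1/72 .
\end{equation}

For the upper bound let $k=\lfloor N/2\rfloor$. Choose a uniform $\rho$ and, independently, uniform disjoint transpositions $\tau_1,\dots,\tau_k$. For $x\in\{0,1\}^k$ put $F_i(x)=f_i(\rho\,\tau_1^{x_1}\cdots\tau_k^{x_k})$. Every entry of the permutation matrix is a constant or a literal in $x$, so $F_i$ has a circuit of depth $D$ and size at most $S$. For $h=(100\log S)^D$, Fact~\ref{f:lmn} gives
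\[
 \sum_{|A|>h}\widehat F_i(A)^2\le 2S^{-4}\le \frac1{Mk^2}.
\]
The second difference of $F_i$ in the coordinates $j$ and $j'$ has mean square $16\sum_{A\ni j,j'}\widehat F_i(A)^2$. As $F_i$ has values in $\{0,1\}$, Parseval's identity reads $\sum_A\widehat F_i(A)^2=\E F_i$. Summing over all pairs $\{j,j'\}$ yields
\[
 16\sum_A\binom{|A|}2\widehat F_i(A)^2\le 8h^2\,\E F_i+\frac8M .
\]
After averaging over $\rho$ and the transpositions, each pair contributes $Q(f_i)$ to the left side, and $\E F_i$ becomes $\E f_i$. We sum over $i$ and obtain
\[
 \binom k2\sum_iQ(f_i)\le 8h^2L+8 .
\]
Together with \eqref{eq:low} and $L\ge1$ this proves the lemma.
\end{proof}

The exponent $2$ of $N$ is best possible, as the $\binom N2$ indicators of inversions show.

\subsection{Reading the Sign from a Sequence}

Let $N=n-3$, and give all leaf edges the weight $1$. Let $T_1$ be the comb with order $1,\dots,n-1$ whose inner nodes have the weights $N+1,\dots,2N$ from bottom to top. For $\rho\in S_N$, let $T_2(\rho)$ be the comb with order $n-1,\dots,1$ and weights $N+\rho(1),\dots,N+\rho(N)$. No inner node of $T_1$ has its cluster in $T_2(\rho)$, so there are no good edge-pairs.

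\begin{Lem}\label{lem:read}
For each array size $K\ge n$ there are $O(K)$ circuits of constant depth and size $K^{O(1)}$ with the following property. If their input is an array that holds a sequence of length $L$ from $T_1$ to $T_2(\rho)$, then at most $L+n$ of them output $1$, and this number is odd exactly if $\rho$ is odd.
\end{Lem}

\begin{proof}
An \emph{embedding} of a tree is a cyclic order of the three neighbors at every internal node. Reading it as (parent, left child, right child) gives an ordered rooted tree. In every tree of the sequence the internal nodes have distinct weights, the top node having weight $1$. List these weights in in-order, and list the taxa $1,\dots,n-1$ from left to right. Let $\chi\in\{\pm1\}$ be the product of the signs of these two lists, relative to increasing order. We make two observations.

\begin{enumerate}
\item[(i)] \emph{Reversing the cyclic order at one node negates $\chi$.} Let the two subtrees of the node have $p$ and $p'$ leaves. In the list of taxa, $pp'$ pairs change their order. In the list of weights, $(p-1)(p'-1)+(p-1)+(p'-1)=pp'-1$ pairs do.
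\item[(ii)] \emph{A rotation between $((A,B),C)$ and $(A,(B,C))$ negates $\chi$.} The upper of its two nodes has the weight of the edge towards the root, and the lower has the weight of the operating edge. These two weights trade places in in-order, and nothing else changes in either list.
\end{enumerate}

Call an embedding \emph{canonical} if the neighbors of each node are in increasing cyclic order of their names. Consider an operation $(a,u,v,b)$, and let $c$ and $d$ be the third neighbors of $u$ and $v$. Start from the canonical embedding. Reverse at $u$ and $v$ if necessary, so that their cyclic orders are $(c,a,v)$ and $(u,d,b)$. After the operation give them the orders $(b,c,v)$ and $(u,a,d)$, and let all other nodes keep their orders, with the changed neighbor renamed at $a$ and $b$. Both before and after, contracting $uv$ gives the cyclic order $(c,a,d,b)$. So this is a rotation, wherever the root lies. Finally reverse at some of $a,u,v,b$ to make the embedding canonical again.

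By (i) and (ii), whether the operation negates the canonical value of $\chi$ depends only on the names of $a,u,v,b$ and of their neighbors. These are constantly many names of $O(\log n)$ bits. They can be found in constant depth. Indeed, two nodes are adjacent before a given cell exactly if the last earlier operation that creates or deletes their edge creates it, or if there is no such operation and they are adjacent in $T_1$. We take one circuit per cell. It outputs $1$ if the cell is non-empty and its operation negates the canonical value of $\chi$.

The final tree is isomorphic to $T_2(\rho)$. Embed it so that its leaves appear in the order $n-1,\dots,1$. Its internal nodes then appear in in-order from bottom to top, so $\chi=\pm\sgn(\rho)$ with a sign that depends only on $n$. Each internal node is adjacent to a leaf, whose taxon tells us its place in the comb. So for each of the $n-2$ internal nodes, a circuit of constant depth decides whether this embedding differs there from the canonical one.

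By (i), the parity of all these outputs equals that of $\rho$, up to a constant determined by $n$ and $T_1$. One constant circuit corrects it.
\end{proof}

\begin{Thm}\label{thm:time}
Consider a deterministic algorithm in the model of Section~\ref{sec:model} that runs in time $t$ on $P$ processors and outputs a sequence from $T_1$ to $T_2(\rho)$ for every $\rho\in S_{n-3}$. For some $\rho$ the sequence has length at least $n^2/(\log P)^{O(t)}$, and its cost exceeds the optimum by a factor of at least $n/(\log P)^{O(t)}$.

In particular, for fixed $\varepsilon>0$ and polynomially many processors, constructing a sequence within any ratio between that of Theorem~\ref{thm:upper} and $n^{1-\varepsilon}$ on weighted trees has deterministic time complexity $\Theta(\log n/\log\log n)$.
\end{Thm}

\begin{proof}
We may assume $t\le\log n$. Every input bit is a constant or a disjunction of entries of the permutation matrix of $\rho$. By Fact~\ref{f:sim} and Lemma~\ref{lem:read}, Lemma~\ref{lem:sparse} applies with $D=O(t)$ and $S=P^{O(1)}$. So the maximum length $L$ satisfies $L+n\ge n^2/(\log P)^{O(t)}$. All $N$ inner nodes are bad, so $L\ge N$, and the bound on the length follows.

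Every operation costs more than $N$. The optimum is $O(W\log n)=O(N^2\log n)$ by Theorem~\ref{thm:upper}. So the ratio is $\Omega(L/(n\log n))$, which is at least $n/(\log P)^{O(t)}$. For $P=n^{O(1)}$, ratio $n^{1-\varepsilon}$ forces $t=\Omega(\varepsilon\log n/\log\log n)$. The matching upper bound is Theorem~\ref{thm:upper}(b).
\end{proof}

\section{A Lower Bound on the Approximation Ratio}\label{sec:ratio}

All trees in this section are unweighted. We use the natural-proofs strategy \cite{RR97}, which has been applied to circuit minimization in \cite{CKLM20}: an algorithm that recognizes simple objects distinguishes a simple pseudorandom object from a random one. Here ``simple'' has to mean that a tree is within linear distance of a fixed tree.

Let $q$ be large, and put $B=q^5$, $r=q^4$ and $n=Bq+1$. Divide the taxa other than $0$ into $B$ \emph{blocks} of size $q$. For $\sigma=(\sigma_1,\dots,\sigma_B)\in(S_q)^B$, let $U(\sigma)$ be the comb whose items are the blocks $1,\dots,B$, where block $e$ is itself a comb with its leaves in the order $\sigma_e$. Write $U_0$ for the tree in which every $\sigma_e$ is the identity.

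\subsection{Sorting Many Blocks at Once}

Li, Tromp and Zhang \cite{LTZ96} observed that two subtrees that need the same permutation can be merged and sorted together. We do this for many blocks, and we do it three times with different groupings.

\begin{Lem}\label{lem:cheap}
Let $\Gamma_1,\Gamma_2,\Gamma_3:\{1,\dots,B\}\to\{1,\dots,r\}$ be any maps, and let $g_{i,j}\in S_q$ be any permutations. If
\begin{equation}\label{eq:prod}
 \sigma_e=g_{1,\Gamma_1(e)}\;g_{2,\Gamma_2(e)}\;g_{3,\Gamma_3(e)}\qquad\text{for all } e,
\end{equation}
then $\dnni(U_0,U(\sigma))=O(n)$.
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:lin}, two trees on $m$ items with the same left-to-right order are at most $2m$ operations apart. With Lemma~\ref{lem:sort}, any two trees on $m\le n$ items are $O(m\log n)$ operations apart.

We use one phase for each $i=1,2,3$. Treat the blocks as items and rearrange them so that the blocks with $\Gamma_i(e)=j$ form a subtree, which is a comb of blocks, for every $j$. This takes $O(B\log n)$ operations.

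Consider one such group of $k$ blocks. Its two lowest blocks are sibling combs with orders $a_1,\dots,a_q$ and $b_1,\dots,b_q$. This is the middle configuration of a pass. So $2q-2$ operations produce the comb $a_1,b_1,\dots,a_q,b_q$. With $O(q)$ more operations we get a comb whose $q$ items are the pairs $(a_p,b_p)$. Merge it with the next block in the same way, and continue. After $O(kq)$ operations the group is a comb with $q$ items, of which the $p$-th contains the $p$-th leaf of every block of the group.

Permute these $q$ items according to $g_{i,j}$, with $O(q\log n)$ operations, and run the merging steps backwards. This multiplies the order of every block in the group by $g_{i,j}$ from the right.

One phase takes $O(B\log n+Bq+rq\log n)=O(n)$ operations. After the third phase, $O(B\log n)$ operations restore the arrangement of the blocks.
\end{proof}

The lemma has a consequence for algorithms of any running time. It is known that a shortest sequence may have to operate on a good edge \cite{LTZ96}. The loss from never doing so is as large as Theorem~\ref{thm:upper} allows.

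\begin{Cor}
There are unweighted pairs of trees at distance $O(n)$ for which every sequence that never operates on an edge of a good edge-pair has length $\Omega(n\log n)$.
\end{Cor}

\begin{proof}
By Fact~\ref{f:ball} there is a $g\in S_q$ such that reordering a rooted comb with $q$ leaves by $g$ needs $\Omega(q\log q)$ operations. Take $\sigma_e=g$ for all $e$. Lemma~\ref{lem:cheap} gives $\dnni(U_0,U(\sigma))=O(n)$. The edges above the blocks belong to good edge-pairs. A sequence that does not operate on them reorders each block separately, so it has length $\Omega(Bq\log q)$.
\end{proof}

\subsection{Hiding the Structure}

We choose the groupings as in Siegel's construction of highly independent hash functions \cite{Sie04}.

\begin{Lem}\label{lem:indep}
For large $q$ there are maps $\Gamma_1,\Gamma_2,\Gamma_3$ with the following property. If the $g_{i,j}$ are independent and uniform, then any $q$ of the permutations \eqref{eq:prod} are independent and uniform.
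\end{Lem}

\begin{proof}
It suffices that every non-empty set $E$ of at most $q$ blocks contains a block $e$ such that, for some $i$, no other block of $E$ has the value $\Gamma_i(e)$. Then $\sigma_e$ has a uniform factor that occurs in no other product for $E$. So $\sigma_e$ is uniform and independent of the other products, and induction on $|E|$ gives the claim.

Choose the maps at random. If a set $E$ of size $s$ violates the condition, then every $\Gamma_i$ takes at most $s/2$ values on $E$. When these values are revealed one by one, at least $s/2$ of them repeat an earlier value. For one map this has probability at most $2^s(s/r)^{s/2}$. So the probability that some set violates the condition is at most
\[
 \sum_{s=1}^{q}\Big(\frac{3B}{s}\Big)^s\,8^s\Big(\frac sr\Big)^{3s/2}
 \le\sum_{s\ge1}\big(24\,q^{-1/2}\big)^s<1 .\qedhere
\]
\end{proof}

\begin{Thm}\label{thm:ratio}
There is a constant $\varepsilon>0$ such that the following holds for all large $n$ of the form $q^6+1$. Suppose a randomized algorithm in the model of Section~\ref{sec:model} runs in time $t$ on $P$ processors. Suppose that on every unweighted input with $n$ taxa, with probability at least $2/3$, it outputs a number between $\dnni$ and $\varepsilon\log n\cdot\dnni$, or a sequence with at most $\varepsilon\log n\cdot\dnni$ operations. Then
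\[
 t=\Omega(\log n/\log\log P).
\]
In particular, with polynomially many processors, the best ratio for unweighted trees is $\Theta(\log n)$ for every time bound between a sufficiently large constant and $o(\log n/\log\log n)$.
\end{Thm}

\begin{proof}
We may assume $t\le\log n$. We compare two distributions of $\sigma$. Under $\mathcal D_0$ it is given by \eqref{eq:prod} and Lemma~\ref{lem:indep}. Under $\mathcal D_1$ it is uniform in $(S_q)^B$.

Under $\mathcal D_0$ we always have $\dnni(U_0,U(\sigma))\le Cn$ for a constant $C$. Under $\mathcal D_1$ the tree $U(\sigma)$ is uniform among $(q!/2)^B=2^{\Omega(n\log n)}$ trees. By Fact~\ref{f:ball}, its distance from $U_0$ is at least $cn\log n$ with probability $1-o(1)$, for a constant $c>0$. Put $\varepsilon=c/(400C)$ and $\theta=cn\log n/20$. On $(U_0,U(\sigma))$, a correct output has value or length at most $\theta/20$ under $\mathcal D_0$. Under $\mathcal D_1$ it has value or length at least $20\theta$, except with probability $o(1)$.

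If the output is a number, accept if it exceeds $\theta$. If it is an array, inspect every cell independently with probability $1/\theta$, and accept if an inspected cell is non-empty. This test accepts with probability at most $1/3+1/20$ under $\mathcal D_0$, and with probability at least $2/3-e^{-20}-o(1)$ under $\mathcal D_1$. By averaging we can fix all random choices so that the difference remains at least $1/4$. The shape of $U(\sigma)$ does not depend on $\sigma$, so the input is computed from $\sigma$ in constant depth. By Fact~\ref{f:sim}, a circuit of depth $O(t)$ and size $P^{O(1)}$ distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage $1/4$.

It remains to pass from permutations to bits. Let $G$ be the circuit of Fact~\ref{f:sample}. Couple a uniform input $X$ of $G$ with a uniform permutation so that the permutation equals $G(X)$ with probability at least $1-2^{-q}$. Given $\sigma$, draw each $X_e$ independently from the conditional distribution of $X$ given that the permutation is $\sigma_e$.

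Under $\mathcal D_1$ the string $X_1\cdots X_B$ is uniform. Under $\mathcal D_0$ any $q$ of the strings $X_e$ are independent and uniform, so the bits are $q$-wise independent. In both cases, with probability at least $1-B2^{-q}=1-o(1)$, we have $G(X_e)=\sigma_e$ for all $e$.

Placing $B$ copies of $G$ in front of our circuit therefore distinguishes a $q$-wise independent string from a uniform one with advantage $1/4-o(1)$. The depth is still $O(t)$ and the size is still $P^{O(1)}$. Fact~\ref{f:fool} gives $q\le(\log P)^{O(t)}$, which is the claimed bound. The last statement follows with Theorem~\ref{thm:upper}(a).
\end{proof}

\section{Summary}

With polynomially many processors and trees given with their preorder numbering, constructing an $O(\log n)$-approximate nni-sequence takes deterministic time $\Theta(\log n/\log\log n)$ for weighted phylogenies. For unweighted phylogenies it takes constant time if empty output cells are allowed. Below time $\log n/\log\log n$, the best possible ratio for sequences is $\Theta(\log n)$ in the unweighted case, and it is at least $n^{1-o(1)}$ for deterministic algorithms in the weighted case.

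Theorem~\ref{thm:ratio} falls short of the running time of \cite{GH12} by a factor of $\log\log n$. It does not exclude a ratio of $o(\log n)$ in time $\Theta(\log n)$. Theorem~\ref{thm:time} uses the fact that operations name their nodes, and we have not proved it for randomized algorithms or for other encodings of a sequence. It also remains open whether the times in Theorem~\ref{thm:upper} can be reached with a nearly linear number of processors.

\end{document}
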